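# Few Calls or Few Samples: The Trade-off in Convex Optimization with Approximate Stochastic Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many learning problems a subgradient is selected by an approximate solver and then estimated by sampling. Stochastic gradient descent uses an optimal number of samples but may call the solver very often. Cutting plane methods make about $d$ calls in dimension $d$, but use $d$ times more samples. We determine the whole trade-off up to logarithmic factors. Let $\kappa=\sigma R/\epsilon$, where $\sigma^2$ is the variance, $R$ the radius and $\epsilon$ the accuracy. For an $L$-Lipschitz objective and a budget of $N\ge\kappa^2$ samples (plus a few per call), the optimal number of calls is $\min\{(LR/\epsilon)^2,\ d+\kappa d^{3/2}/\sqrt N\}$. In particular, at high accuracy, $d^{3/2}$ calls are necessary and sufficient for the optimal sample size.

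## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^d} f(x),\qquad\text{for example}\quad f(x)=\max_{\pi}\ \mathbb E_{\zeta}\,\phi(x,\pi;\zeta),\tag{1}$$

where $f$ is convex. In apprenticeship learning and constrained reinforcement learning, $x$ is a vector of reward weights and $\pi$ is a policy (Abbeel and Ng, 2004; Miryoosefi et al., 2019). Gradient information then has two costs. A *call* to a solver produces a nearly maximizing $\pi$, which determines an approximate subgradient. A *sample*, such as a rollout of $\pi$, gives a noisy copy of that subgradient.

Suppose $f$ is $L$-Lipschitz, a minimizer has norm at most $R$, and samples have variance at most $\sigma^2$. For a target accuracy $\epsilon$, write

$$\kappa=\sigma R/\epsilon,\qquad G=(LR/\epsilon)^2 .$$

Minibatch stochastic gradient descent (SGD) uses $O(G)$ calls and $O(G+\kappa^2)$ samples. A cutting plane method uses $\tilde O(d)$ calls, but spends a batch of about $\kappa^2$ samples on each. It is natural to ask whether one method can have both advantages.

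We show that none can, and we find the best compromise. Up to logarithms, the number of calls needed with $N\ge\kappa^2$ samples is

$$M^\star(N)=\min\Big\{G,\ \ d+\frac{\kappa\,d^{3/2}}{\sqrt N}\Big\}.\tag{2}$$

When $G$ and $\kappa^2$ are at least $d^{3/2}$, this has three consequences:

- With $\tilde O(d)$ calls, $\tilde\Theta(d\kappa^2)$ samples are necessary and sufficient.
- With $\tilde O(\kappa^2)$ samples, $\tilde\Theta(d^{3/2})$ calls are necessary and sufficient.
- The smallest total number of calls and samples is $\tilde\Theta(\kappa^2+\min\{G,d\kappa^{2/3}\})$.

The upper bound also covers exact subgradients. The lower bound uses a solver whose error is an arbitrarily small fixed fraction of $\epsilon$, and whose choice may depend on earlier calls. We do not claim that (2) is optimal for exact solvers.

### 1.1 Related work

The closest work is that of Marsden et al. (2025), who build on Sidford and Zhang (2023). For exact gradients with bounded variance they obtain $\tilde O(d\kappa^2+d)$ samples. They ask whether $\tilde O(\kappa^2+d)$ is possible, and prove that it is for isotropic noise. Our method improves their general bound to $\tilde O(\kappa^2+d\kappa^{2/3}+d)$. For approximate subgradients, our lower bound answers the corresponding question negatively and shows that the exponent $2/3$ is optimal. The separate lower bounds $\kappa^2$ and $\min\{G,d\}$ are classical (Nemirovski and Yudin, 1983).

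Several ingredients of the method come from elsewhere. Letting a test on the norm of a sampled gradient decide the batch size goes back to Byrd et al. (2012) and De et al. (2017). Discarding old constraints is an idea of Vaidya (1996). We count stored vectors by a determinant argument, as in online row sampling (Cohen et al., 2016). Correcting a matrix from observed products, with progress measured in Frobenius norm, follows Broyden (1965), Jiang et al. (2023) and Karmarkar et al. (2025).

The lower bound uses a chain of hidden directions (Nemirovski, 1994), a wall around the chain (Bubeck et al., 2019), and noise that usually erases part of the gradient (Arjevani et al., 2023). Marsden et al. (2022) combined a chain with random linear constraints to prove memory lower bounds.

## 2 Cutting with Recycled Gradients

### 2.1 Preliminaries and motivation

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz, with a minimizer $x^\star$ satisfying $\|x^\star\|\le R$. Also $LR\ge2\epsilon$.

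**Assumption 2.** A *call* at $x$ makes the oracle fix a $\delta$-subgradient $g$, that is, a vector with

$$f(y)\ge f(x)+\langle g,y-x\rangle-\delta\qquad\text{for all }y.\tag{3}$$

The choice may depend on the history and is not shown. A *sample* of any earlier call returns a vector $\hat g$ which, given the history, satisfies $\mathbb E\hat g=g$ and $\mathbb E\|\hat g-g\|^2\le\sigma^2$.

Inequality (3) implies $\|g\|\le L$. We call $(M,N)$ *achievable* if some randomized algorithm, using at most $M$ calls and $N$ samples, returns an $\epsilon$-optimal point with probability at least $2/3$ on every such instance. The parameters are known, and only calls and samples are counted.

An ordinary cut must be accurate to about $\epsilon/R$, or it may remove the minimizer. We instead store rough gradients, use each one many times, and correct them as we go. The following observation lets us reuse an old gradient, *with its sign reversed*, at a new point. For a call at $x_t$ with vector $g_t$, define

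$$\Delta_t=f(x_t)-f(x^\star),\qquad \beta_t=\langle g_t,x_t-x^\star\rangle-\Delta_t+\delta .$$

**Lemma 1.** For any two calls $i$ and $t$, we have $\beta_t\ge0$ and $\langle g_i,x_t-x^\star\rangle\le\Delta_t+\beta_i$.

A gradient step at $x_t$ will pay for the term $\Delta_t$. To pay for $\beta_i$, we store a gradient with probability at most $1/K$ and use it at most $K$ times.

### 2.2 A template for the method

Rescale so that $R=\epsilon=1$, and hence $\sigma=\kappa$. Let $\eta$ be a small absolute constant with $1/\eta$ an integer, and let $C_0$ be a large constant depending on $\eta$. Given $1\le K_0\le\sqrt d$, set

$$J=1+\lceil\log_2L\rceil,\quad K=\lceil K_0+J/\eta\rceil,\quad n=\lceil C_0J^2(Jd+K\sqrt d)\rceil,$$
$$\lambda=Kn,\qquad \rho=K/\eta,\qquad T=\rho n=\lambda/\eta .$$

A *small batch* is the mean of $1+\lfloor\sigma^2/(\eta^2\lambda)\rfloor$ fresh samples, so its variance is at most $\eta^2\lambda$. A *big batch* is the mean of $1+\lfloor\sigma^2/(\eta K)^2\rfloor$ fresh samples, so its variance is at most $\eta^2K^2\le\eta^2\lambda$. Let $\Pi_r$ denote projection onto the ball of radius $r$.

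**Rows.** Each step $t$ has a *level* $w_t\in\{1,\frac12,\dots,2^{1-J}\}$. Some steps $i$ are stored as *rows*, together with an estimate $a_i$ of $g_i$. A row is *retired* once it has been used in $K$ cuts. Let $P(w)$ be the set of unretired rows with $w_i\ge w$, and define

$$\|v\|_w^2=w^2v^\top\Big(\lambda I+w^2\!\!\sum_{i\in P(w)}\!a_ia_i^\top\Big)^{-1}v=\min_\gamma\ \|\gamma\|^2+\frac{w^2}{\lambda}\Big\|v-\!\!\sum_{i\in P(w)}\!\gamma_ia_i\Big\|^2.\tag{4}$$

The second equality is the ridge regression identity.

**Cuts.** Let $\psi(s)$ equal $0$ for $s\le-2$, $(s+2)^2/8$ for $|s|\le2$, and $s$ for $s\ge2$. A *cut* at step $t$ with row $i_t$ is the function $\psi(w_t\langle a_{i_t},x_t-x\rangle)$. The pair $(i,w)$ is *covered* at $x$ if the current round contains a cut $t$ with $(i_t,w_t)=(i,w)$ and $w|\langle a_i,x_t-x\rangle|\le1$.

**The model.** A round with center $y$ builds the function

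$$V(x)=\frac\lambda2\|x-y\|^2+\sum_t\alpha_t\langle\hat g_t,x-x_t\rangle+\sum_{\text{cuts }t}\tau_t\,\psi\big(w_t\langle a_{i_t},x_t-x\rangle\big),\qquad\alpha_t=4\tau_tw_t .$$

The sums run over the current round, and $\tau_t=1$ except possibly in its last step. With $x^+=\arg\min V$, put

$$c_t=\tau_tw_t\,\psi'\big(w_t\langle a_{i_t},x_t-x^+\rangle\big),\qquad C_i=\sum_{t:\,i_t=i}c_t,\qquad D=\lambda\|x^+-y\|^2+\|C\|^2 .$$

---

**Algorithm 1.** Start with $y=0$ and no rows. Run $\rho$ rounds. In each round, reset $V$ to $\frac\lambda2\|x-y\|^2$ and repeat steps 1–4 at most $n$ times.

1. Call the oracle at $x_t=\arg\min V$. Let $v_t$ be a small batch of this call, projected by $\Pi_L$.
2. Let $w_t$ be the smallest level $w$ at which one of the following holds.
   - *Cut step:* some $i\in P(w)$ has $(i,w)$ uncovered at $x_t$. Choose one as $i_t$.
   - *Growth step:* there is no such $i$, but $\|v_t\|_w^2>\eta$.

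   If no level qualifies, this is a *plain step* and $w_t=1$.
3. Draw another small batch $\hat g_t$. Add the terms of step $t$ to $V$, raising $\tau_t$ continuously from $0$ to $1$. If $D$ reaches $n$, freeze $\tau_t$ and end the round *early*. Otherwise the step is *complete*.
4. After a complete growth step, with probability $1/K$, let $a_t$ be a big batch projected by $\Pi_L$. Store row $t$ if $\|a_t\|_{w_t}^2\ge\eta/4$.

At the end of the round, compute the weights $\tilde c_t$ of Lemma 2 below. For each step draw a fresh small batch $g_t'$ of call $t$. For each cut draw a fresh small batch $g_t''$ of call $i_t$. Set

$$h=\sum_t\alpha_tg'_t-\sum_t\tilde c_tg''_t,\qquad q=\sum_t\tilde c_t(a_{i_t}-g''_t),$$
$$X_i=\sum_{t:\,i_t=i}\tilde c_t(x_t-y),\qquad U_i=\frac K{44}X_i+\frac{C_i}{4n}\,q .$$

Update $y\leftarrow\Pi_1(y-h/(6\lambda))$ and $a_i\leftarrow\Pi_L(a_i-U_i)$.

Return the average of $x_t$ over all complete plain steps, or $0$ if there are none.

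---

By strong convexity, $D$ is continuous in $\tau_t$. Hence $D\le n$ throughout, and every step satisfies $\|x_t-y\|^2\le1/K$.

## 3 Convergence Analysis

We first describe what one round certifies. Let $Q$ be its number of complete cut steps and $Z$ the number of distinct pairs $(i_t,w_t)$ among its cuts. Put $e_t=256\eta+32\|\hat g_t-v_t\|^2/\lambda$. Proofs are collected in the Supplementary Material.

**Lemma 2.** At the end of a round one can compute weights $0\le\tilde c_t\le\alpha_t/2$ on the cuts, with $\sum_{t:i_t=i}\tilde c_t=C_i$, such that

$$\sum_t\alpha_t\langle\hat g_t,x_t-y\rangle-\sum_t\tilde c_t\langle a_{i_t},x_t-y\rangle\le-\frac\lambda2\|x^+-y\|^2-\frac{\|C\|^2}{11}-\frac Q{64}+\sum_te_t+11Z .$$

This inequality involves the estimates $a_i$. Let $\Xi$ be the matrix with rows $a_i-g_i$, over all rows stored so far. The next result shows that the harm done by $\Xi$ is paid for by a decrease in $\|\Xi\|_F^2$.

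**Lemma 3.** If $\delta\le\eta$, then

$$\mathbb E\sum_{\text{rounds}}\Big(\frac12\sum_t\alpha_t\Delta_t+\frac D{15}+\frac Q{64}+\frac{7\|\Xi^\top C\|^2}{\lambda}\Big)\le11\,\mathbb E\sum_{\text{rounds}}Z+O(\eta T).$$

The constant in $O(\eta T)$ is absolute, here and below. It remains to control the memory.

**Lemma 4.** If $\delta\le\eta$, the number of unretired rows is at all times bounded by a random variable $\bar P$ with $\mathbb E\bar P\le\eta n/J$. Moreover $\mathbb E\sum_{\text{rounds}}Z\le2\eta T$.

Together these lemmas show that most steps are plain and that their average is accurate.

**Theorem 1.** There is an absolute constant $\eta>0$ with the following property. Let $\delta\le\eta\epsilon$, $1\le K_0\le\sqrt d$ and $J=1+\lceil\log_2(LR/\epsilon)\rceil$. Then a pair $(M,N)$ is achievable with

$$M=O(J^4dK_0),\qquad N=O\big(J^4dK_0+J^3d\kappa^2/K_0^2\big).$$

Thus multiplying the number of calls by $K_0$ divides the noise cost by $K_0^2$.

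## 4 Lower Bounds

For completeness we include the two classical bounds in our model.

**Lemma 5.** If $(M,N)$ is achievable, then $N\ge\kappa^2/16$ and $\min\{M,N\}=\Omega(\min\{G,d\}/\log(2d))$.

Our main lower bound shows that the exchange rate in Theorem 1 cannot be improved.

**Theorem 2.** Fix the ratio $\delta/\epsilon>0$. There are constants $c>0$ and $d_0$, depending only on this ratio, with the following property. Let $d\ge d_0$, and let $K$ be an integer with

$$2\le K\le c\,\min\Big\{\frac d{\log d},\ \frac\kappa{\sqrt{\log d}},\ \frac Gd\Big\}.$$

Then every achievable pair satisfies

$$M\ge\frac{c\,dK}{\log d}\qquad\text{or}\qquad N\ge\frac{c\,d\kappa^2}{K^2\log d}.$$

The hard instance contains a hidden path with $K$ segments. To see the next segment, an algorithm must approximately satisfy $d/2$ linear equations whose coefficients are masked by noise. It can learn the coefficients, at a cost of about $\kappa^2/K^2$ samples per equation. Otherwise it must solve the equations again for each segment, at a cost of about $d$ calls each time.

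### 4.1 Comparison to classical methods

**Theorem 3.** Fix $\delta/\epsilon\in(0,\eta]$, and let $M^\star$ be as in (2). Let $\tilde O$ and $\tilde\Omega$ hide powers of $\log(dG)$.

1. For every $N\ge\max\{1,\kappa^2\}$, the problem can be solved with $\tilde O(M^\star(N))$ calls and $\tilde O(N+M^\star(N))$ samples.
2. Every achievable pair has $N=\Omega(\kappa^2)$ and $M=\tilde\Omega(M^\star(N))$.

Consequently, the least achievable value of $M+N$ is $\tilde\Theta\big(\kappa^2+\min\{G,\ d+d\kappa^{2/3}\}\big)$.

SGD is therefore optimal when $G$ attains the minimum in (2). Otherwise, batched cutting planes attain the endpoint $N\approx d\kappa^2$, and Algorithm 1 attains the whole range $\kappa^2\le N\le d\kappa^2$.

## 5 Conclusion

For convex problems accessed through an approximate solver and noisy samples, we determined the trade-off between calls and samples up to logarithmic factors. At high accuracy it reads $M^2N\approx d^3\kappa^2$ for $d\le M\le d^{3/2}$. We did not optimize constants or logarithms, and our lower bound does not apply to exact or history-independent solvers.

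# Supplementary Material

## A Proof of Lemma 1

Inequality (3) for call $t$, at $y=x^\star$, gives $\beta_t\ge0$. For call $i$, at $y=x_t$, it gives $\langle g_i,x_t-x_i\rangle\le\Delta_t-\Delta_i+\delta$. Now add the identity $\langle g_i,x_i-x^\star\rangle=\beta_i+\Delta_i-\delta$. ∎

## B Proof of Lemma 2

**A lower bound on $\min V$.** Consider step $t$, write $w=w_t$, and let $V$ be the model just before this step. We claim that

$$\frac w2v_t=\frac w2\sum_{i\in I}\gamma_ia_i+r,\qquad\|\gamma\|^2+\|r\|^2/\lambda\le\eta,$$

for a set $I$ of rows such that each $(i,w/2)$ is covered at $x_t$.

If $w$ is not the lowest level, then level $w/2$ did not qualify in step 2, and the claim follows from (4) with $I=P(w/2)$. At the lowest level we have $wL\le1\le\eta\lambda$, so we can take $I=\emptyset$.

Let $H(s)=s^2/8$ for $|s|\le1$ and $H(s)=(2|s|-1)/8$ otherwise. Since $\nabla V(x_t)=0$ and $\psi''=1/4$ on $(-2,2)$, the covering cuts give

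$$V(x_t+z)-V(x_t)\ge B(z):=\frac\lambda2\|z\|^2+\sum_{i\in I}H\Big(\frac w2\langle a_i,z\rangle\Big).$$

We use half of $B$ for the new linear term, which is

$$4w\langle\hat g_t,z\rangle=\sum_{i\in I}8\gamma_i\cdot\frac w2\langle a_i,z\rangle+\big\langle8r+4w(\hat g_t-v_t),z\big\rangle .$$

For $\eta\le2^{-12}$ we have $|\gamma_i|\le1/64$. The convex function $8\gamma_is+H(s)/2$ is then minimized at $s=-64\gamma_i$, with value $-256\gamma_i^2$. Also $\langle p,z\rangle+\lambda\|z\|^2/4\ge-\|p\|^2/\lambda$ for every $p$. Therefore

$$4w\langle\hat g_t,z\rangle+\tfrac12B(z)\ge-256\|\gamma\|^2-\frac{128\|r\|^2+32\|\hat g_t-v_t\|^2}\lambda\ge-e_t .$$

Since $B\ge0$, this remains true when the linear term is multiplied by $\tau_t\in[0,1]$.

We use the other half of $B$ for the new cut, if there is one. Put $s=w\langle a_{i_t},z\rangle$.

- If $s\le1$, then $\psi(-s)\ge1/8$.
- If $s>1$ and $w$ is not the lowest level, then $i_t\in I$ and $B(z)/2\ge H(1/2)/2=1/64$.
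- If $s>1$ at the lowest level, then $\|z\|\ge1$ and $B(z)/2\ge1/4$.

So a complete cut contributes at least $1/64$, and an incomplete one at least $0$. The round starts with $\min V=0$, so at its end

$$V(x^+)\ge Q/64-\sum_te_t.\tag{5}$$

**An upper bound on $\min V$.** We have $\psi(s)-s\psi'(s)\le\frac12\mathbf 1\{|s|<2\}$. A cut is added only when its pair is uncovered. Hence, for a fixed pair $(i,w)$, the *positions* $w\langle a_i,x_t\rangle$ of its cuts are more than $1$ apart. At most four of these cuts have their argument in $(-2,2)$ at $x^+$. It follows that

$$V(x^+)\le\frac\lambda2\|x^+-y\|^2+\sum_t\alpha_t\langle\hat g_t,x^+-x_t\rangle+\sum_tc_t\langle a_{i_t},x_t-x^+\rangle+2Z .$$

The optimality condition for $x^+$ is

$$\sum_t\alpha_t\hat g_t-\sum_iC_ia_i=\lambda(y-x^+).\tag{6}$$

Use (6) to replace $x^+$ by $y$ in the linear terms, and combine with (5):

$$\sum_t\alpha_t\langle\hat g_t,x_t-y\rangle-\sum_tc_t\langle a_{i_t},x_t-y\rangle\le-\frac\lambda2\|x^+-y\|^2-\frac Q{64}+\sum_te_t+2Z.\tag{7}$$

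**Reweighting.** Fix a pair $(i,w)$ that occurs in the round. Consider its complete cuts whose argument at $x^+$ is at least $2$. Each has $c_t=w$. Let $k_{iw}$ be half their number, rounded down.

Set $\tilde c_t=0$ on the $k_{iw}$ of them with lowest position, and $\tilde c_t=2w=\alpha_t/2$ on the $k_{iw}$ with highest position. Leave all other weights unchanged. This preserves $C_i$. Because positions are $1$-separated, it increases $\sum_tc_t\langle a_{i_t},x_t-y\rangle$ by at least $k_{iw}^2$.

The pair has at most $(2k_{iw}+1)+4+1$ cuts with $c_t\ne0$. Summing over the levels that occur for row $i$, and using Cauchy–Schwarz with $\sum_ww^2\le4/3$,

$$C_i^2\le\Big(\sum_ww(2k_{iw}+6)\Big)^2\le\sum_w(11k_{iw}^2+96).$$

Thus $\sum_{i,w}k_{iw}^2\ge\|C\|^2/11-9Z$. Together with (7), this proves the lemma. ∎

## C Proof of Lemma 3

**One round.** Let $\mathbb E'$ denote expectation over the batches drawn at the end of the round. Let $y'$ and $\Xi'$ be the updated values of $y$ and $\Xi$. Put $\xi_t=\hat g_t-g_t$. By (6),

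$$\mathbb E'h=\sum_t\alpha_tg_t-\sum_t\tilde c_tg_{i_t}=\lambda(y-x^+)-\sum_t\alpha_t\xi_t+\Xi^\top C .$$

Since $\alpha_t\le4$ and $\tilde c_t\le2$, the variance of $h$ is at most $20n\eta^2\lambda$. The projected step satisfies

$$\langle h,y-x^\star\rangle\le3\lambda\big(\|y-x^\star\|^2-\|y'-x^\star\|^2\big)+\frac{\|h\|^2}{12\lambda}.$$

Taking expectations,

$$\langle\mathbb E'h,y-x^\star\rangle\le3\lambda\big(\|y-x^\star\|^2-\mathbb E'\|y'-x^\star\|^2\big)+\frac\lambda4\|x^+-y\|^2+\frac{\|\sum_t\alpha_t\xi_t\|^2+\|\Xi^\top C\|^2}{4\lambda}+2\eta^2n.\tag{8}$$

Next, $\mathbb E'q=\Xi^\top C$, and $q$ has variance at most $4n\eta^2\lambda$. We also have $\|X\|_F^2\le\|C\|^2/K$ and $\|C\|^2\le n$. Hence

$$\mathbb E'\|U\|_F^2\le\frac{2K\|C\|^2}{44^2}+\frac{\|\Xi^\top C\|^2}{8n}+\frac{\eta^2\lambda}2.\tag{9}$$

Since $\|g_i\|\le L$, the projection gives $\|\Xi'\|_F\le\|\Xi-U\|_F$. Expanding the square and using (9) with $\lambda=Kn$,

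$$\frac{22}K\big(\|\Xi\|_F^2-\mathbb E'\|\Xi'\|_F^2\big)\ge\langle\Xi,X\rangle-\frac{\|C\|^2}{44}+\frac{8\|\Xi^\top C\|^2}\lambda-11\eta^2n.\tag{10}$$

Now let $A=\sum_t\alpha_t\langle g_t,x_t-x^\star\rangle-\sum_t\tilde c_t\langle g_{i_t},x_t-x^\star\rangle$. It equals the left side of Lemma 2 plus

$$-\sum_t\alpha_t\langle\xi_t,x_t-y\rangle+\langle\Xi,X\rangle+\langle\mathbb E'h,y-x^\star\rangle .$$

Define $\Phi=3\lambda\|y-x^\star\|^2+22\|\Xi\|_F^2/K$, and let $\Phi'$ be its updated value. Lemma 2, (8) and (10) give

$$A+\frac D{15}+\frac Q{64}+\frac{7\|\Xi^\top C\|^2}\lambda\le\Phi-\mathbb E'\Phi'+11Z+Y,\tag{11}$$

where

$$Y=\sum_te_t+\Big|\sum_t\alpha_t\langle\xi_t,x_t-y\rangle\Big|+\frac{\|\sum_t\alpha_t\xi_t\|^2}{4\lambda}+13\eta^2n .$$

**The noise.** Each $e_t$ has conditional mean at most $256\eta+64\eta^2$. The level $w_t$ is chosen before $\hat g_t$ is drawn, so the partial sums of $4w_t\xi_t$ form a martingale. The sum $\sum_t\alpha_t\xi_t$ is a convex combination of two consecutive partial sums. Doob's maximal inequality therefore gives

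$$\mathbb E\Big\|\sum_t\alpha_t\xi_t\Big\|^2\le64n\eta^2\lambda .$$

In the same way, $\mathbb E|\sum_t\alpha_t\langle\xi_t,x_t-y\rangle|\le8\sqrt{n\eta^2\lambda/K}=8\eta n$. Thus $\mathbb EY=O(\eta n)$.

**The potential.** Initially $\Phi\le3\lambda=3\eta T$. Apart from the updates in (11), $\Phi$ changes only when a row is stored. The expected number of big batches is at most $T/K$. So the expected total increase is at most $(22/K)(T/K)\eta^2K^2=22\eta^2T$.

**The left side.** By Lemma 1 and $\tilde c_t\le\alpha_t/2$,

$$\sum_{\text{rounds}}A\ge\frac12\sum_t\alpha_t\Delta_t-4\delta T+\sum_t\alpha_t\beta_t-\sum_t\tilde c_t\beta_{i_t},$$

where the sums now run over all rounds. Row $i$ is used in at most $K$ cuts, each with $\tilde c_t\le2w_t\le2w_i$. The last sum is therefore at most $\sum_{\text{rows }i}2Kw_i\beta_i$.

A step can be stored only if it is complete, in which case $\alpha_t=4w_t$. Given the history, which determines $w_t$ and $\beta_t$, it is then stored with probability at most $1/K$. Since $\beta_t\ge0$, we obtain

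$$\mathbb E\sum_t\tilde c_t\beta_{i_t}\le\mathbb E\sum_t\alpha_t\beta_t .$$

Summing (11) over the rounds and taking expectations finishes the proof. ∎

## D Proof of Lemma 4

Fix a time and a level $w$. Let $I$ be the set of rows of level exactly $w$ that are unretired at that time. From the start of the run until that time, follow the quantity

$$F=\log\det\Big(I_d+\frac{w^2}\lambda\sum_{i\in I\text{ already stored}}a_ia_i^\top\Big).$$

It starts at $0$ and never exceeds $d\log(1+TL^2/\lambda)=d\log(1+L^2/\eta)$.

When a row $t\in I$ is stored, all earlier rows of $I$ belong to $P(w)$. By the matrix determinant lemma, $F$ then increases by at least $\log(1+\|a_t\|_w^2)\ge\eta/8$.

As a function of the matrix of rows, $F$ has a gradient with at most $d$ nonzero singular values. Each has the form $2w^2s/(\lambda+w^2s^2)\le1/\sqrt\lambda$. An update moves this matrix by at most $\|U\|_F$, so it decreases $F$ by at most $\sqrt{d/\lambda}\,\|U\|_F$. Summing over the $J$ levels, we may take

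$$\bar P=\frac{8J}\eta\Big(d\log(1+L^2/\eta)+\sqrt{d/\lambda}\sum_{\text{rounds}}\|U\|_F\Big).$$

Lemma 3, with the trivial bound $Z\le n$, gives $\mathbb E\sum\|\Xi^\top C\|^2/\lambda=O(T)$. By (9),

$$\mathbb E'\|U\|_F^2/\lambda\le1+\|\Xi^\top C\|^2/(n\lambda).$$

Thus $\mathbb E\sum\|U\|_F^2/\lambda=O(\rho)$, and Cauchy–Schwarz gives $\mathbb E\sum\|U\|_F/\sqrt\lambda=O(\rho)$. So $\mathbb E\bar P$ is at most $J(Jd+K\sqrt d)$ times a constant depending only on $\eta$. This is at most $\eta n/J$ when $C_0$ is large.

A row used in a round is either unretired at its end or retires during it. At most $T/K$ rows ever retire. Hence $\sum Z\le J(\rho\bar P+T/K)$. Since $K\ge J/\eta$, its mean is at most $2\eta T$. ∎

## E Proof of Theorem 1

Let $N_{\rm early}$ be the number of rounds that end early. Let $N_{\rm cut}$ and $N_{\rm grow}$ count the complete cut and growth steps. An early round has $D=n$, so Lemmas 3 and 4 give

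$$\mathbb E\Big[\sum_{\text{complete plain }t}\Delta_t+nN_{\rm early}+N_{\rm cut}\Big]=O(\eta T).\tag{12}$$

Call a step *accurate* if $\|v_t-g_t\|\le\sqrt{\eta\lambda}/4$. By Chebyshev's inequality, a step is inaccurate with probability at most $16\eta$. The same bound holds for a big batch.

Since $\|\cdot\|_w\le\|\cdot\|/\sqrt\lambda$, an accurate growth step followed by an accurate big batch has $\|a_t\|_{w_t}\ge\sqrt\eta/2$. So each accurate complete growth step stores a row with probability at least $1/(2K)$.

There are at most $N_{\rm cut}+\rho$ cuts, so at most $\bar P+(N_{\rm cut}+\rho)/K$ rows are ever stored. Therefore

$$\mathbb EN_{\rm grow}\le16\eta T+2K\,\mathbb E\bar P+2\,\mathbb EN_{\rm cut}+2\rho=O(\eta T).\tag{13}$$

The number of complete plain steps is at least $T-nN_{\rm early}-N_{\rm cut}-N_{\rm grow}$. Take $\eta$ small. By (12), (13) and Markov's inequality, with probability at least $5/6$ there are at least $T/2$ such steps and their gaps sum to at most $T/2$. By convexity the output is then $1$-optimal.

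Abort if more than $6T/K$ big batches are requested, which happens with probability at most $1/6$. The method makes at most $T$ calls and draws at most $4T$ small batches. So it uses $O(T+\sigma^2+n\sigma^2/K^2)$ samples.

Finally, $K_0\le\sqrt d$ gives $n=O(J^3d)$, $T=O(J^4dK_0)$ and $\sigma^2\le d\sigma^2/K_0^2$. ∎

## F Proof of Lemma 5

Take $R=\epsilon=1$, so that $L\ge2$.

For the first bound, let $f_\pm(x)=2|x_1\mp1|$. A sample equals $g/p$ with probability $p=\min\{1,4/\sigma^2\}$ and is $0$ otherwise. Its variance is at most $\sigma^2$. The two functions have no common $1$-optimal point. If $Np<1/4$, all samples vanish with probability above $3/4$, and the average success probability is below $5/8$. Hence $N\ge\sigma^2/16$ and $M,N\ge1$.

For the second bound, let $m=\min\{d,\lfloor L^2/4\rfloor\}$ and $f_s(x)=2\max_{i\le m}|\sqrt m\,x_i-s_i|$, with $s$ uniform in $\{\pm1\}^m$. Samples are noiseless and take $2m$ possible values. A $1$-optimal point determines $s$. For a fixed random seed, the algorithm has at most $(2m)^{\min\{M,N\}}$ possible outputs. This number must be at least $\frac23 2^m$. ∎

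## G Proof of Theorem 2

Rescale so that $\epsilon=1/2$ and $R=5\sqrt K$. Then $\kappa=10\sigma\sqrt K$ and $G=100L^2K$. Set

$$\theta=\min\Big\{\frac\delta4,\frac1{10}\Big\},\quad\Lambda=\frac6\theta,\quad m=\Big\lfloor\frac d2\Big\rfloor,\quad k=\Big\lceil\frac{2000K\log d}{\theta^2}\Big\rceil,\quad p=\frac{4\Lambda^2k}{\sigma^2}.$$

For small $c$, the hypothesis on $K$ gives $k\le d/2$, $p\le1$ and $L\ge2\Lambda\sqrt d$. Since $p=\Theta(K^2\log d/\kappa^2)$, it suffices to rule out algorithms with

$$M\le\frac{Km}{8\log(2m+2)}\qquad\text{and}\qquad N\le\frac m{20p}.\tag{14}$$

**The function.** Draw $z_1,\dots,z_K$ uniformly from the unit sphere of $\mathbb R^k$, and $b_1,\dots,b_m$ from $\mathcal N(0,I_k)$, all independently. Put $s_j=z_1+\dots+z_j$ and $s_0=0$. Write $x=(u,v)\in\mathbb R^k\times\mathbb R^m$, ignoring any remaining coordinates. Define

$$\Gamma(x)=\Lambda\max_{i\le m}\big|\sqrt m\,v_i-\langle b_i,u\rangle\big|,\qquad W_j(u)=\operatorname{dist}\big(u,\operatorname{conv}\{s_0,\dots,s_j\}\big),$$

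$$\varphi_j(u)=\max\Big\{W_j(u),\ \max_{i\le j}\big(1-\langle z_i,u\rangle\big)\Big\},\qquad F_j=\max\{\Gamma,\varphi_j\},\qquad f=\max\{F_K,\tfrac14\}.$$

**The oracle.** It keeps a counter $j$, initially $0$. While $j<K$, it answers a call at $x$ in one of three ways.

- *Release.* If $F_j(x)<1-\theta$, it selects $(-z_{j+1},0)$ and increases $j$.
- *Equation.* Otherwise, if $\Gamma(x)\ge\varphi_j(u)$, it selects the slope $\pm\Lambda(-b_i,\sqrt m\,e_i)$ of an active piece of $\Gamma$. Here $e_i$ is the $i$-th basis vector.
- *Path.* Otherwise, it selects the gradient of an active term of $\varphi_j$, with ties broken by a fixed rule.

A sample of an equation answer is $\pm\Lambda(-\chi b_i/p,\sqrt m\,e_i)$, where $\chi$ is a fresh Bernoulli($p$) coin. All other samples are noiseless. Once $j=K$, the oracle selects exact subgradients.

We analyze this process first, and make it an admissible oracle at the end.

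**A good event.** Let $x^{(j)}=(u^{(j)},v^{(j)})$ be the call that releases $z_{j+1}$. Let $\mathcal V_j$ be the span of $u^{(1)},\dots,u^{(j-1)}$ and $z_1,\dots,z_{j-1}$. Put $\tau=\theta/(10\sqrt K)$. Let $\mathcal E$ be the event that all of the following hold.

1. We have $|\langle z_i,s_j\rangle-1|\le\theta$ for $i\le j$, $\ \|b_i\|^2\le4k$ for all $i$, and $\sum_i\langle b_i,s_K\rangle^2\le4m\|s_K\|^2$.
2. At each call, and at the output point, if the counter is $j$ and $i>j$, then $|\langle z_i,u\rangle|\le\tau\|u\|$. If also $W_j(u)>0$, then $\langle\nabla W_j(u),s_i-s_j\rangle\le\theta$.
3. Each released $z_j$ has $|\langle z_j,s_i\rangle|\le\tau\|s_i\|$ for $i<j$, and its projection onto $\mathcal V_j$ has norm at most $\tau\sqrt{2K}$.

Unreleased directions are independent of the history. For a fixed unit vector $\omega$, the variable $\langle\omega,z_i\rangle$ is sub-Gaussian with variance proxy $1/k$. So each inner product bound above fails with probability at most $2e^{-k\tau^2/2}\le2d^{-10}$. For the projection, apply this bound to an orthonormal basis of $\mathcal V_j$, which is determined before $z_j$ is released.

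There are $O(d^3)$ such bounds, and the conditions on the $b_i$ follow from chi-square tails. Thus $\Pr(\mathcal E)\ge0.99$ for large $d$.

Under item 1, we have $\|s_j\|^2=\sum_{i\le j}\langle z_i,s_j\rangle\le4K$. The point with $u=s_K$ and $v_i=\langle b_i,s_K\rangle/\sqrt m$ has norm at most $5\sqrt K$ and value $1/4$, so it is a minimizer. The function $f$ is $2\Lambda\sqrt d$-Lipschitz, and samples have variance at most $4\Lambda^2k/p=\sigma^2$.

**On $\mathcal E$, all answers are $\delta$-subgradients.** Consider a call with counter $j<K$. Since $\|u\|\le2\sqrt K+W_j(u)$, item 2 gives

$$|\langle z_i,u\rangle|\le\theta+\theta W_j(u)\qquad\text{for }i>j.\tag{15}$$

Together with $W_K\le W_j$, this implies $f(x)\le\max\{F_j(x),1\}+2\theta$.

At a release we have $W_j(u)<1$. The selected affine piece of $f$ has value at least $1-2\theta$ at $x$, while $f(x)\le1+2\theta$. So its slope is a $4\theta$-subgradient.

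In the other two cases, $f(x)\le F_j(x)+3\theta$. This settles the claim when the active term is an affine piece of $f$. Otherwise the answer is $(\omega,0)$, with $\omega=\nabla W_j(u)$ a unit vector. By item 2, for every $u'$,

$$W_K(u')\ge\langle\omega,u'\rangle-\max_{i\le K}\langle\omega,s_i\rangle\ge\langle\omega,u'\rangle-\max_{i\le j}\langle\omega,s_i\rangle-\theta=W_j(u)+\langle\omega,u'-u\rangle-\theta.\tag{16}$$

So the answer is again a $4\theta$-subgradient.

**On $\mathcal E$, success requires $K$ releases.** Suppose the algorithm outputs $x=(u,v)$ with counter $j<K$. If $W_j(u)\le1$, then (15) gives $f(x)\ge1-\langle z_K,u\rangle\ge1-2\theta$. If $W_j(u)>1$, then (16) gives $f(x)\ge1-\theta$. In both cases $f(x)>1/4+\epsilon$.

**On $\mathcal E$, release points are well separated.** Let $1\le j\le K-1$. The release condition gives $\langle z_j,u^{(j)}\rangle>\theta$ and $W_j(u^{(j)})<1$. Hence $u^{(j)}=\bar s+r$, with $\bar s\in\operatorname{conv}\{s_0,\dots,s_{j-1}\}\subset\mathcal V_j$ and $\|r\|\le2$. Split $r$ along $\mathcal V_j$ and its orthogonal complement. Item 3 then gives

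$$\theta<\langle z_j,u^{(j)}\rangle\le2\tau\sqrt K+2\tau\sqrt{2K}+\operatorname{dist}(u^{(j)},\mathcal V_j).$$

The first two terms sum to less than $\theta/2$. So success on $\mathcal E$ implies that, for every $1\le j\le K-1$,

$$\operatorname{dist}\big(u^{(j)},\operatorname{span}\{u^{(1)},\dots,u^{(j-1)}\}\big)\ge\theta/2\qquad\text{and}\qquad\Gamma(x^{(j)})<1.\tag{17}$$

**Event (17) is unlikely.** Draw the $N$ sample coins in advance. By (14) and Markov's inequality, with probability at least $0.9$ at most $m/2$ of them equal $1$. Fix such coins, the directions $z_i$, and the algorithm's random seed.

A *script* assigns to each of the $M$ calls one of $2m+2$ labels: release, path, or an equation index with a sign. Given a script, run the algorithm with the type of each answer dictated by the script, until the $K$-th release if there is one.

This run reads a vector $b_i$ only when a coin equals $1$. So at least $m/2$ of the vectors are unread. Conditional on the run, they remain independent standard Gaussians.

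Suppose the release points of this run satisfy the distance conditions in (17), and let $b_i$ be unread. Given $\langle b_i,u^{(1)}\rangle,\dots,\langle b_i,u^{(j-1)}\rangle$, the variable $\langle b_i,u^{(j)}\rangle$ is Gaussian with standard deviation at least $\theta/2$. It falls within $1/\Lambda$ of $\sqrt m\,v_i^{(j)}$ with probability at most $2/(\Lambda\theta)<1/e$. Hence the scripted run satisfies (17) with probability at most $e^{-(K-1)m/2}$.

The true run agrees with one of the scripted runs up to its $K$-th release. By (14) and $K\ge2$, it satisfies (17) with conditional probability at most

$$(2m+2)^M\,e^{-(K-1)m/2}\le e^{-Km/8}\le0.01 .$$

**An admissible instance.** If item 1 fails, substitute any admissible instance. If a selected vector is not a $\delta$-subgradient, let the oracle use an exact subgradient with noiseless samples instead. Neither change affects the run on $\mathcal E$.

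We now have a distribution over admissible instances on which the algorithm succeeds with probability at most $0.01+0.1+0.01$. So on some fixed instance it succeeds with probability below $2/3$. ∎

## H Proof of Theorem 3

For part 1, Theorem 1 with $K_0=\max\{1,\kappa\sqrt{d/N}\}\le\sqrt d$ gives the second term of (2). For the first term, run projected SGD with batch size $1+\lfloor\sigma^2/L^2\rfloor$. Its gradient estimates have second moment at most $2L^2$. After $M$ steps the average iterate has expected gap $O(LR/\sqrt M)+\delta$. So $O(G)$ calls and $O(G+\kappa^2)$ samples suffice.

For part 2, Lemma 5 gives $N\ge\kappa^2/16$. For a small constant $c'$, let

$$K=\Big\lfloor\frac{c'}{\log(2d)}\min\Big\{\kappa\sqrt{d/N},\ \frac Gd\Big\}\Big\rfloor .$$

If $K<2$, then $M^\star(N)=\tilde O(\min\{G,d\})$, and Lemma 5 proves the claim.

Suppose $K\ge2$. Then $G\ge d$, so Lemma 5 gives $N=\Omega(d/\log(2d))$, and hence $K=O(c'\kappa/\sqrt{\log(2d)})$. Also $K\le4c'\sqrt d/\log(2d)$, which forces $d\ge d_0$ when $c'$ is small. So Theorem 2 applies. Its second alternative fails, because $N\le c'^2d\kappa^2/(K\log(2d))^2$. Therefore $M\ge c\,dK/\log d=\tilde\Omega(M^\star(N))$.

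Finally, $N+\kappa d^{3/2}/\sqrt N\ge d\kappa^{2/3}$ for every $N>0$, which gives the lower bound on $M+N$. It is attained by SGD or by part 1 with $N=\max\{1,\kappa^2,d\kappa^{2/3}\}$. ∎
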